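# The Range and the Memory of the Adaptive Learning Rate Determine the Convergence of ADAM on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for ADAM on general convex problems usually require a projection or assume that the iterates stay bounded. We remove both conditions and determine the worst-case stochastic error of ADAM, up to subpolynomial factors, for every base learning rate $\eta\in[1/T,1]$ and all momentum parameters. One formula covers smooth and nonsmooth objectives, as well as calibrated variants such as SADAM. It depends on two properties of the adaptive learning rate: its range $\kappa$, set by $\epsilon$, and its memory, set by $\beta_2$. Finite memory causes a failure distinct from the known bias of ADAM: the method can convert gradient noise into steady uphill motion. With $\eta=T^{-1/2}$ and $1-\beta_2=T^{-b}$, the worst-case error tends to zero exactly when $b>1/2$. For smooth objectives and $1/3\le b\le1/2$, the best tuned rate is $T^{-1/(\sqrt\kappa+1+1/\sqrt\kappa)+o(1)}$. Among $0<b\le1$, only $b=1$ gives the exponent of SGD. When each sampled loss is itself smooth and convex, we show that $b\ge1/2$ suffices for the rate $T^{-1/2}$ in probability.

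## 1 Introduction

Consider minimizing a convex function $f$ on $\mathbb R^d$ from unbiased stochastic gradients $g_t$. The adaptive gradient methods (AGMs) studied here start from $m_0=v_0=0$ and iterate, coordinatewise,

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\eta\,m_t}{\varphi(\sqrt{v_t})}.\tag{1}
$$

ADAM (Kingma and Ba, 2015) uses $\varphi(r)=r+\epsilon$. SADAM (Tong, Liang and Bi, 2019) uses $\varphi(r)=\beta^{-1}\log(1+e^{\beta r})$. Following Tong et al., we omit bias correction, and call $\eta$ the base learning rate (B-LR) and $1/\varphi(\sqrt{v_t})$ the adaptive learning rate (A-LR).

Tong et al. argued that the range of the A-LR governs the behavior of ADAM. For convex $f$ they state an $O(d/(\epsilon^2\sqrt T))$ bound, assuming bounded iterates and, in the proof, $v_t\ge v_{t-1}$. The algorithm enforces neither condition. This leaves open how its rate depends on $\epsilon$ and $\beta_2$, and whether calibration can close the gap to SGD.

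Reddi et al. (2018) showed that ADAM can fail because the A-LR is correlated with the current gradient. Heilman and Mohanty (2026) give further online counterexamples. Taking $\beta_2$ near one controls this correlation and yields small gradients (Défossez et al., 2022; Zhang et al., 2022). However, small gradients do not imply a small optimality gap when the iterates can travel far.

Varying step sizes are known to be problematic on unbounded domains in online learning (Orabona and Pál, 2018). Unconstrained convex rates are available for deterministic ADAGRAD and for scalar adaptive step sizes (Liu et al., 2023; Attia and Koren, 2023). Ou and Wang (2026) prove one-dimensional lower bounds for ADAGRAD. Dereich, Do and Jentzen (2026) prove boundedness of ADAM on a class of strongly convex problems, and Kovalev (2026) treats ADAMW with clipped updates. We know of no matching bounds for (1) on general stochastic convex problems.

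This paper makes four contributions.

- We prove matching upper and lower bounds for (1), uniformly in $\eta$, $\beta_2$ and the smoothness constant.
- We identify a failure caused by noise that occurs even when the A-LR is determined before the current gradient is drawn. No strictly increasing calibration removes it.
- We give an upper-bound argument that uses only the range of the A-LR and its variation over short windows. It needs no smoothness, monotonicity or bound on the iterates.
- We show that the rate $T^{-1/2}$ returns at much shorter memory when the individual losses are smooth and convex.

## 2 Preliminary

**Notation.** Products and functions of vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_q^2=\sum_jq_jx_j^2$. Write $q_t=\varphi(\sqrt{v_t})$ and $p_t=1/q_t$. The symbol $E_t$ denotes expectation given $g_1,\dots,g_{t-1}$. A quantity indexed by $t$ is *predictable* if these gradients determine it.

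**Assumption 1.** Fix $D,G>0$ and $L\in[1,\infty]$.

1. The function $f$ is convex and has a minimizer $x^*$ with $\|x_1-x^*\|\le D$.
2. If $L<\infty$, then $\nabla f$ is $L$-Lipschitz. If $L=\infty$, no smoothness is required.
3. The law of the oracle's answer $g$ depends only on the query $x$. It satisfies $Eg\in\partial f(x)$ and $\|g\|_\infty\le G$.

The calibration $\varphi:[0,G]\to(0,\infty)$ is continuously differentiable with $\varphi'>0$, and $\beta_1,\beta_2\in[0,1)$.

**Optimization terminology.** Put $\Delta(x)=f(x)-f(x^*)$ and $\bar x_T=T^{-1}\sum_{t\le T}x_t$. Let $\mathrm{Err}_d$ be the supremum of $E\Delta(\bar x_T)$ over all $d$-dimensional problems satisfying Assumption 1.

Throughout, $T\ge2$ and $1/T\le\eta\le1$. Define

$$
\nu=\max\{1-\beta_2,1/T\},\qquad N=\eta T,\qquad K=T\min\{\eta,\nu\}.
$$

Unless stated otherwise, the constants $c,C>0$ depend only on $D,G,\beta_1,\varphi$ and the exponent $a$ under discussion.

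## 3 A New Analysis of ADAM

### 3.1 Range and Variation of the A-LR

Let $\mu_l=1/\varphi(G)$ and $\mu_u=1/\varphi(0)$, and set

$$
\kappa=\frac{\mu_u}{\mu_l},\qquad \alpha=\frac{2\sqrt\kappa}{1+\kappa}\in(0,1).
$$

Thus $\kappa=1+G/\epsilon$ for ADAM and $\kappa=\log_2(1+e^{\beta G})$ for SADAM. The ratio $\alpha$ is familiar from the Kantorovich inequality.

**Lemma 1 [Range and variation].** On every trajectory, $\mu_l\le p_{t,j}\le\mu_u$, and

$$
\sum_{t=s}^{s+n-1}\|q_t-q_{t-1}\|_1\le Cd\,(\sqrt{\nu n}+\nu n),\qquad
\sum_{t\le T}\|p_t-p_{t-1}\|^2\le Cd\,(1+\nu^2T).
$$

### 3.2 The Worst-Case Error

**Theorem 2 [Convex, smooth or nonsmooth].** Define

$$
\mathcal E(a)=\frac{K^{1-a}}{N}+N\min\{\nu,L\eta\}+N\nu^2 .
$$

1. For every $a\in(0,\alpha)$ and every $d$, we have $\mathrm{Err}_d\le Cd^3\log^4(2/\nu)\,\mathcal E(a)$.
2. For every $a\in(\alpha,1)$ and every $d\ge C\log(2K)$, we have $\mathrm{Err}_d\ge c\,\mathcal E(a)$.

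The last two terms of the lower bound are attained in dimension three, starting at a minimizer.

For comparison, the standard bound for SGD has order $1/N+\eta$. The three terms of $\mathcal E$ have different causes.

**Range.** A coordinate can move away from $x^*$ while its A-LR is large and return while its A-LR is small. Repeating this across coordinates inflates the squared distance to $x^*$ by a factor of about $K^{1-\alpha}$.

**Noise.** Noise displaces the iterate across a narrow valley. If the A-LR differs on the two sides, both restoring movements can point the same way along the valley. This produces a drift of order $\eta\sqrt{\min\{\nu,L\eta\}}$ per step, which can point uphill. The mechanism is analogous to Brownian ratchets in physics (Büttiker, 1987).

**Bias.** Skewed noise produces a drift of order $\eta\nu$ per step. This is the mechanism of Reddi et al. (2018).

## 4 What Calibration Can Achieve

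In this section $1-\beta_2=T^{-b}$ with $0<b\le1$, and $d=\lceil\log^2T\rceil$. The other problem parameters are fixed and $T\to\infty$. Theorem 2 then gives $\mathrm{Err}_d=\mathcal E(\alpha)T^{o(1)}$, uniformly in $\eta$.

**Corollary 3 [Standard B-LR].** Let $\eta=T^{-1/2}$. If $b\le1/2$, then $\mathrm{Err}_d\ge c$. If $b>1/2$, then $\mathrm{Err}_d=T^{1/2-b+o(1)}$.

This follows by substitution. At the standard B-LR, calibration therefore has no effect on the convergence threshold or the exponent. It does help once $\eta$ is tuned.

**Corollary 4 [Tuned B-LR].** Let $b_*=(1+\alpha)/(2+\alpha)$. Then $\inf_\eta\mathrm{Err}_d=T^{-r+o(1)}$, where $r$ is as follows.

| Memory exponent | Smooth ($L<\infty$) | Nonsmooth ($L=\infty$) |
|---|---|---|
| $0<b\le b_*/2$ | $2\alpha b/(1+\alpha)$ | $\alpha b/(1+\alpha)$ |
| $b_*/2\le b\le b_*$ | $\alpha/(2+\alpha)$ | $\alpha b/(1+\alpha)$ |
| $b_*\le b\le1$ | $\frac12-(1-b)(1-\frac\alpha2)$ | $\frac12-(1-b)(1-\frac\alpha2)$ |

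*Proof.* The first term of $\mathcal E(\alpha)$ decreases in $N$ and the others increase. Up to constants, they balance at some $N\le\nu T$ exactly when $\nu^2T\ge(\nu T)^{-\alpha}$, that is, when $b\le b_*$. In that case we minimize $N^{-\alpha}+N^2/T+N\nu^2$ for finite $L$, and $N^{-\alpha}+N\nu$ for $L=\infty$. Otherwise we minimize $(\nu T)^{1-\alpha}/N+N\nu$. ∎

The middle interval always contains $[1/3,1/2]$. For smooth objectives in this interval, accuracy $\delta$ takes

$$
\delta^{-(\sqrt\kappa+1+1/\sqrt\kappa)+o(1)}
$$

stochastic gradients. Thus $\epsilon$ enters the *exponent* of the complexity, and narrowing the range improves that exponent. The exponent nevertheless exceeds $3$ for every $\kappa>1$, whereas SGD has exponent $2$.

## 5 Convergence Analysis for Smooth Convex Losses

The lower bounds exploit noise whose size varies with the query. Convexity and smoothness of the individual losses limit this variation near the optimum.

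**Theorem 5 [Smooth convex losses].** In addition to Assumption 1, let $g_t=\nabla f(x_t;\xi_t)$, where the $\xi_t$ are i.i.d., $f=Ef(\cdot;\xi)$, and each $f(\cdot;\xi)$ is convex and $L$-smooth with $L<\infty$. Take $\eta=T^{-1/2}$ and $1-\beta_2\le T^{-1/2}$. For every $\pi\in(0,1)$, with probability at least $1-\pi$,

$$
\Delta(\bar x_T)\le e^{C/\pi}\,T^{-1/2}.
$$

Here $C$ may also depend on $d$ and $L$.

## 6 Conclusion

The worst-case convex error of ADAM is determined by the range and the memory of its A-LR. Calibration reduces the cost of the range. Matching SGD over the whole class also requires a memory nearly as long as the run.

Our results concern a constant B-LR without bias correction, and we have not optimized the dependence on $d$. The hard oracles are not gradients of individually smooth losses. For smooth nonconvex losses with a convex average, which Tong et al. allow, our upper bound applies but its sharpness remains open.

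# Appendix: Theoretical Analysis Details

Translate so that $x^*=0$. Put

$$
M=N/K=\max\{1,\eta/\nu\},\qquad \sigma_t=M+\eta t,\qquad \omega=\frac2{\mu_l+\mu_u},\qquad \nu_0=1-\beta_2 .
$$

Then $N\le\sigma_T\le2N$. Assumption 1 makes $f$ $G$-Lipschitz with respect to $\|\cdot\|_1$. Symbols introduced inside a proof are local to it.

## A.1 Prepared Lemmas

**Proof of Lemma 1.** The range follows from $0\le v_{t,j}\le G^2$. Since $\varphi$ and $1/\varphi$ are Lipschitz, it suffices to study one coordinate of $\sqrt{v_t}$.

Each step decreases $\sqrt{v_t}$ by at most $\nu_0G$. Its net increase over $n$ steps is at most $G\sqrt{\nu_0n}$. This proves the first variation bound, and shows that decreasing steps contribute at most $\nu_0^2G^2T$ to the sum of squares.

On an increasing step, $h=v_t-v_{t-1}\le\min\{v_t,\nu_0G^2\}$. With $l_t=\log(v_t+\nu_0G^2)$, we get

$$
(\sqrt{v_t}-\sqrt{v_{t-1}})^2\le\frac{h^2}{v_t}\le\frac{2\nu_0G^2h}{v_t+\nu_0G^2}\le2\nu_0G^2(l_t-l_{t-1}).
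$$

Each step decreases $l_t$ by at most $\nu_0v_{t-1}/(\beta_2v_{t-1}+\nu_0G^2)\le\nu_0$. Its increases therefore sum to at most $\log(1+1/\nu_0)+\nu_0T$. The second bound follows. ∎

We use the standard momentum correction (Yang et al., 2016; Tong et al., 2019). Let $\bar\beta=\beta_1/(1-\beta_1)$ and $z_t=x_t-\eta\bar\beta p_{t-1}m_{t-1}$. Then $z_t$ is predictable, $z_1=x_1$, and

$$
\begin{aligned}
z_{t+1}-z_t&=-\eta p_tg_t-\eta\bar\beta(p_t-p_{t-1})m_{t-1}\\
&=-\eta p_{t-1}g_t-\eta(1+\bar\beta)(p_t-p_{t-1})m_t.
\end{aligned}\tag{2}
$$

Both $\|z_t-x_t\|_\infty$ and $\|z_{t+1}-z_t\|_\infty$ are at most $C\eta$. If $f$ is $L'$-smooth, then

$$
E_t[z_{t+1}-z_t]=-\eta\big(p_{t-1}\nabla f(z_t)+r_t\big),\qquad \|r_t\|\le C\big(L'\eta\sqrt d+E_t\|p_t-p_{t-1}\|\big).\tag{3}
$$

Unrolling the momentum also gives

$$
x_{t+1}=x_1-\eta\sum_{i\le t}c_{i,t}\,g_i,\qquad c_{i,t}=(1-\beta_1)\sum_{r=i}^t\beta_1^{r-i}p_r\in[(1-\beta_1)\mu_l,\mu_u]^d.\tag{4}
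$$

**Lemma 6.** For $p\in[\mu_l,\mu_u]$, let

$$
\mathcal Q_a(p;h,w)=-ph^2+(a-\omega p)hw-\tfrac12\omega(1-a)w^2.
$$

Then $\mathcal Q_\alpha\le0$. If $0<a<\alpha$, then $\mathcal Q_a\le-c(h^2+w^2)$.

*Proof.* The discriminant is $a^2+(\omega p-1)^2-1$. Since $|\omega p-1|\le(\kappa-1)/(\kappa+1)$, it is at most $a^2-\alpha^2$. ∎

**Lemma 7.** Let $f$ be $L'$-smooth with $1/M\le L'\le1/\eta$. Let $0<a<\alpha$ and $V=\sum_{t\le T}E\|p_t-p_{t-1}\|^2$. If $\tau\le T$ is a random time for which each event $\{\tau=t\}$ is predictable, then

$$
E\big[\sigma_\tau^a\Delta(z_\tau)+\sigma_\tau^{a-1}\|z_\tau\|^2\big]\le C\big[M^a\Delta(x_1)+M^{a-1}+N^a(dL'\eta^2T+\eta V)\big].
$$

*Proof.* Let $\Phi_t=\sigma_{t+1}^a\Delta(z_t)+\frac\omega2\sigma_t^{a-1}\|z_t\|^2$. Write $\sigma=\sigma_{t+1}$, $h=\nabla f(z_t)$ and $w=z_t/\sigma$. We have

$$
\sigma_{t+2}^a-\sigma^a\le a\eta\sigma^{a-1},\qquad \sigma^{a-1}-\sigma_t^{a-1}\le-(1-a)\eta\sigma^{a-2},\qquad \Delta(z_t)\le\langle h,z_t\rangle.
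$$

Smoothness and (3) therefore give

$$
E_t\Phi_{t+1}-\Phi_t\le\eta\sigma^a\Big[\sum_j\mathcal Q_a(p_{t-1,j};h_j,w_j)+C\|r_t\|(\|h\|+\|w\|)\Big]+C\sigma^adL'\eta^2.
$$

By Lemma 6 and Young's inequality, for $t<T$ this is at most $CN^a(dL'\eta^2+\eta E_t\|p_t-p_{t-1}\|^2)$. Sum over $t<\tau$ and take expectations. ∎

## A.2 Upper Bound in Theorem 2

Suppose first that $L\eta<\nu$. Then $M=1$ and $K=N$. Apply Lemma 7 at each fixed time, with $L'=L$, $\Delta(x_1)\le C\sqrt d$ and $V\le Cd(1+\nu^2T)$. Since $T^{-1}\sum_{t\le T}\sigma_t^{-a}\le CN^{-a}$ and $\Delta(x_t)\le\Delta(z_t)+Cd\eta$, we obtain

$$
E\Delta(\bar x_T)\le Cd\,(N^{-a}+NL\eta+N\nu^2).
$$

For the remaining case it suffices to prove, without smoothness, that

$$
E\Delta(\bar x_T)\le Cd^3\ell^4\,(K^{1-a}/N+N\nu),\qquad \ell=\log_2(2/\nu).\tag{5}
$$

We replace the gradient in Lemma 7 by the mean velocity over a sliding window. Comparing iterates with earlier iterates follows Shamir and Zhang (2013). The maximal inequality uses the classical Rademacher–Menshov decomposition.

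**Step 1: windows and weights.** Let $\gamma=c_0/\ell^2$, where $c_0$ will be chosen small. The constants $C$ in Steps 1–5 do not depend on $c_0$. Let $n$ be the largest power of two not exceeding $c_1\gamma^2/(d^2\nu)$. If no such $n\ge1$ exists, (5) follows from $\Delta(x_t)\le Cd(1+\eta t)$.

Put $\tau_t=\|q_t-q_{t-1}\|_1$ and $\Lambda=\eta n$. By Lemma 1, for small $c_1$,

$$
\sum_{t=s}^{s+n-1}\tau_t\le\gamma\quad\text{for all }s,\qquad \Lambda\le\gamma M,\qquad n\le\gamma T.
$$

Run the algorithm for all $t\ge1$, and define

$$
\delta_t=E\Delta(x_t),\quad u_s=\frac{z_s-z_{s+n}}\Lambda,\quad w_s=\frac{z_s}{\sigma_s},\quad R_s(m)=\max_{0\le i\le m}\|z_{s+i}-z_s\|.
$$

Use the weights $A_s=\sigma_s^ae^{-s/T}$ and $B_s=A_s/\sigma_s$. Each changes by a factor $1+O(\gamma)$ within a window, and $B_s$ is decreasing. Set

$$
X=\sum_{s\ge1}B_s\delta_s,\qquad W=\sum_{s\ge1}A_sE\|w_s\|^2,\qquad Y=\frac{dM^a}{\eta(1+\Lambda)}+\frac{dTN^a}{n}.
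$$

All series below converge because the iterates grow at most linearly. Also $\sum_sA_s\le CTN^a$. Our goal is $X\le CY$.

**Step 2: local estimates.** By (2),

$$
q_{t-1}(z_{t+1}-z_t)=-\eta(g_t+e_t),\qquad \|e_t\|\le C\tau_t.
$$

Expand $\|z_{t+1}-z_s\|_{q_{t-1}}^2$ and sum over $m\le n$ steps. Changes of metric cost at most $C\gamma R_s(m)^2$, and the $e_t$ cost at most $C\gamma\eta R_s(m)$. Thus, pathwise,

$$
\|z_{s+m}-z_s\|_{q_{s-1}}^2+2\eta\sum_{t=s}^{s+m-1}\langle g_t,z_t-z_s\rangle\le C\gamma R_s(m)^2+Cd\eta^2m.\tag{6}
$$

Summation by parts gives

$$
\Big\|\eta\sum_{t=s}^{s+n-1}g_t-\Lambda q_{s-1}u_s\Big\|\le C\gamma\,(R_s(n)+\eta).\tag{7}
$$

For $t\ge s$, convexity gives

$$
E\langle g_t,z_t-z_s\rangle\ge\delta_t-\delta_s-Cd\eta,\qquad E_t\langle g_t,z_t\rangle\ge\Delta(x_t)-Cd\eta.\tag{8}
$$

To control the first window, let $U_t=1+\|z_t\|_{q_{t-1}}^2$. Equation (2) implies

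$$
U_{t+1}\le e^{C\tau_t}\big(U_t-2\eta\langle g_t,z_t\rangle+Cd\eta^2\big).
$$

Multiply by $\exp(-C\sum_{i\le t}\tau_i)$. The factor remaining on the right is predictable and lies in $[e^{-C},1]$ for $t\le n$. Taking expectations and summing bounds both $\max_{s\le n}E\|z_s\|^2$ and $\eta\sum_{s\le n}\delta_s$ by $C(1+d\eta\Lambda)$. If $\Lambda\le1$, we also have $\delta_s\le Cd$ for $s\le n$. Consequently,

$$
\sum_{s\le n}A_s\delta_s\le C\Lambda Y,\qquad \sum_{s\le n}B_sE\|z_s\|^2\le C\Lambda Y.\tag{9}
$$

**Step 3: the velocity.** Define

$$
J(m)=\sum_sA_sE\|z_{s+m}-z_s\|_{q_{s-1}}^2,\qquad J^*(m)=\sum_sA_sER_s(m)^2.
$$

For $i\le n$ and $s>i$, we have $A_s-A_{s-i}\le(1+C\gamma)a\eta iB_s$. Hence

$$
\sum_sA_s(\delta_s-\delta_{s+i})\le(1+C\gamma)a\eta iX+C\Lambda Y.
$$

Combining this with (6) and (8) gives

$$
J(m)\le(1+C\gamma)a\eta^2m^2X+C\gamma J^*(m)+Cm\eta\Lambda Y.\tag{10}
$$

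For $m=2^k\le n$, every initial segment of a window is a union of dyadic intervals, at most one of each length. Therefore

$$
R_s(m)^2\le(k+1)\sum_{l=0}^k\ \sum_{0\le j<m/2^l}\|z_{s+(j+1)2^l}-z_{s+j2^l}\|^2.
$$

Let $H=\max J(m)/m$, taken over powers of two $m\le n$. The last display gives $J^*(m)\le Cm\ell^2H$. Then (10) yields

$$
H\le C\eta\Lambda(X+Y)+Cc_0H.
$$

For small $c_0$, we conclude that

$$
J^*(n)\le C\ell^2\Lambda^2(X+Y).\tag{11}
$$

Substitute this into (10) with $m=n$:

$$
\sum_sA_sE\|u_s\|_{q_{s-1}}^2\le(a+Cc_0)X+CY.\tag{12}
$$

**Step 4: the objective.** Split $\langle g_t,z_t\rangle=\langle g_t,z_s\rangle+\langle g_t,z_t-z_s\rangle$. By (6)–(8),

$$
\frac1n\sum_{i=0}^{n-1}\delta_{s+i}\le E\Big[\langle q_{s-1}u_s,z_s\rangle+C\gamma\Big(\frac{R_s(n)}\Lambda+\frac1n\Big)\|z_s\|+C\gamma\frac{R_s(n)^2}\Lambda\Big]+Cd\eta.
$$

Sum with weights $B_s$. The left side is at least $\sum_{t\ge n}B_t\delta_t$, which is at least $X-CY$ by (9). On the right, use Young's inequality, (11) and $\Lambda\le M$. This gives

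$$
X\le\sum_sA_sE\langle q_{s-1}u_s,w_s\rangle+Cc_0(X+W)+CY.\tag{13}
$$

**Step 5: the distance.** We have

$$
\|z_{s+n}\|^2-\|z_s\|^2=-2\Lambda\langle u_s,z_s\rangle+\Lambda^2\|u_s\|^2.
$$

Also $B_{s-n}-B_s\ge(1-a)\Lambda B_s/\sigma_s$ for $s>n$. Sum the identity with weights $B_s/(2\Lambda)$. By (9), (11) and $\Lambda\le\gamma M$,

$$
\tfrac12(1-a)W\le-\sum_sA_sE\langle u_s,w_s\rangle+Cc_0X+CY.\tag{14}
$$

**Step 6: conclusion.** Add (12), $\alpha$ times (13), and $\omega$ times (14). With $h_s=q_{s-1}u_s$, the result is

$$
(\alpha-a)\Big(X+\frac\omega2W\Big)\le\sum_{s,j}A_sE\,\mathcal Q_\alpha(p_{s-1,j};h_{s,j},w_{s,j})+Cc_0(X+W)+CY.
$$

The sum is nonpositive by Lemma 6. Choosing $c_0$ small proves $X\le CY$. By convexity,

$$
E\Delta(\bar x_T)\le\frac{CN^{1-a}X}{T}\le Cd\Big(\frac{M}{1+\Lambda}\cdot\frac{K^{1-a}}N+\frac Nn\Big).
$$

Finally, $1/n\le Cd^2\ell^4\nu$ and $M/(1+\Lambda)\le Cd^2\ell^4$. This proves (5). ∎

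## A.3 Lower Bound in Theorem 2

It suffices to attain each term of $\mathcal E(a)$ on a separate instance. Unused coordinates receive zero gradients. Let $H_R$ be the Huber function with $H_R(0)=0$ and derivative $y/R$ clipped to $[-1,1]$. It satisfies $H_R(y)\ge|y|-R/2$.

### A.3.1 Two tools

**Lemma 8.** Consider an unbiased oracle bounded by $G$ that may depend on its previous answers and has finitely many possible answers at each step. For $T$ steps of (1), it can be simulated by an oracle satisfying Assumption 1, using one extra coordinate.

*Proof.* Let $f$ ignore the extra coordinate, which starts at zero. At step $t$, first draw the original answer $g_t$. Then return $\pm a_i$ in the extra coordinate, with a fair independent sign. Here $i$ indexes the pair consisting of $g_t$ and the full earlier history, including the extra signs.

There are finitely many such pairs. Order them by time, and choose $0<a_i\le G$ with all ratios $a_{i+1}/a_i$ sufficiently large. By (4), the extra coordinate of $x_{t+1}$ has absolute value in

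$$
\eta a_i\,[(1-\beta_1)\mu_l/2,\ 2\mu_u],
$$

and its sign reveals the last extra sign. These intervals are disjoint and exclude zero. Hence the query determines the history. At all other points, return an exact gradient. ∎

Fix $G_0\in(0,G)$ and suppose $\|\nabla f\|_\infty\le G_0/2$. A *two-level oracle* predictably labels each coordinate *fast* or *slow*. It returns $\pm G_0$ in a fast coordinate and $\pm G$ in a slow one. The signs are conditionally independent, with probabilities that make the answer unbiased.

Put $p^+=1/\varphi(G_0)$ and $p^-=1/\varphi(G)$. Let $\bar p_{t,j}$ equal $p^+$ or $p^-$ according to the label.

**Lemma 9.** Under a two-level oracle, $p_t$ is predictable and

$$
z_{t+1}-z_t=-\eta p_t\nabla f(x_t)+\xi_t+e_t.
$$

The coordinates of $\xi_t$ are conditionally independent martingale differences, of size at most $C\eta$ and conditional variance at least $c\eta^2$. On any interval where coordinate $j$ keeps its label, $\sum_t|e_{t,j}|\le C\eta$. At the $i$th step of that interval, $|p_{t,j}-\bar p_{t,j}|\le C\beta_2^i$. The constants may depend on $G_0$.

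*Proof.* The value $g_{t,j}^2$ is predictable. On such an interval, $v_{t,j}$ approaches this value monotonically and geometrically with ratio $\beta_2$. Apply the first line of (2), with $\xi_t=-\eta p_t(g_t-\nabla f(x_t))$. ∎

### A.3.2 The bounds $1/N$, $\eta$ and $N\nu^2$

These three instances are one-dimensional, and $\varepsilon>0$ denotes a small constant.

For $1/N$, take $f=(\varepsilon/N)H_D$, $x_1=D$ and exact gradients. Every iterate stays above $D/2$, so the error is at least $c/N$.

For $\eta$, take $f=sH_s$, $s=\varepsilon/\sqrt T$ and $x_1=0$, with answers $\pm G$. The A-LR is deterministic. By (4), $\bar x_T=-\eta\sum_ic_ig_i$, where the $c_i\in[0,\mu_u]$ are deterministic and $c_i\ge c$ for $i\le T/2$. Couple the answers with i.i.d. symmetric ones, with mismatch probability at most $Cs$ per step. Khintchine's inequality gives $E|\bar x_T|\ge c\eta\sqrt T-C\eta Ts$. Hence

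$$
Ef(\bar x_T)\ge sE|\bar x_T|-s^2/2\ge c\eta.
$$

For $N\nu^2$, we may assume $\nu=\nu_0$, since otherwise $N\nu^2\le\eta$. Take $f=sH_s$, $s=\varepsilon\nu$ and $x_1=0$. Return $G$ with probability $1/3+2f'(x)/(3G)$, and return $-G/2$ otherwise.

Couple these answers with i.i.d. answers $g_t^0$ that use probability $1/3$. Let $m_t^0,v_t^0,p_t^0$ be the corresponding quantities. Then $E|m_t-m_t^0|\le Cs$ and $E|v_t-v_t^0|\le Cs(1-\beta_2^t)$. Both second moments are at least $(1-\beta_2^t)G^2/4$, so $E|p_t-p_t^0|\le Cs$. For $i\le t$,

$$
E[g_i^0p_t^0]=\frac G3\Big(E[p_t^0\mid g_i^0=G]-E[p_t^0\mid g_i^0=-G/2]\Big)\le0.
$$

For $i=t$ this is at most $-c\nu$, because the two values of $\sqrt{v_t^0}$ differ by at least $3\nu G/8$. Thus $E[p_tm_t]\le-c\nu+Cs$. For small $\varepsilon$, we get $E\bar x_T\ge cN\nu$ and $Ef(\bar x_T)\ge cN\nu^2$.

### A.3.3 The noise term

Take $G_0=G/2$. Let $k$ be a large constant and put $\vartheta=\min\{\nu,L\eta,k^{-10}\}$. We prove a lower bound of order $N\vartheta$. If $\vartheta T$ is bounded by a constant, the bound $c\eta$ already suffices. We may therefore assume that $\vartheta T$ is large, which also gives $\nu=\nu_0$.

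Until $k$ is fixed, $c$ and $C$ do not depend on it. Set

$$
n=\lceil k^2/\vartheta\rceil,\qquad R=\frac{k^3\eta}{\sqrt\vartheta},\qquad F=\frac{\sqrt\vartheta}{k^4},\qquad c_1=\frac{p^+-p^-}{8\mu_u}.
$$

For $x\in\mathbb R^2$, let $y(x)$ be its first coordinate minus its second, and let $w(x)$ be their sum. Start at the minimizer $0$ of

$$
f(x)=F\big[H_{R/2}(y(x))+c_1H_R(w(x))\big].
$$

For large $k$, this function has smoothness at most $6F/R\le L$, and $\|\nabla f\|_\infty\le G_0/2$.

Write $Y_t=y(z_t)$, and divide time into blocks of $n$ steps. If $Y\ge0$ at the start of a block, label the first coordinate slow and the second fast throughout that block. Otherwise reverse the labels.

Call step $t$ *good* if all of the following hold:

- At least $k/\vartheta$ steps of its block have elapsed.
- $Y_t$ is within $R$ of its value at the start of the block.
- $|Y_t|>R$.

On a good step, $Y_t$ has the sign it had at the start of the block, and $|y(x_t)-Y_t|\le C\eta\le R/2$. The A-LR is within $Ce^{-k}$ of $\bar p_t$. Hence

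$$
(p_{t,2}-p_{t,1})\,H_{R/2}'(y(x_t))\ge(p^+-p^-)/2.\tag{15}
$$

We bound the expected fraction of bad steps among the first $t$ steps, for $t\ge t_0=k^{10}/\vartheta$. The first condition fails on a fraction at most $C/k$. By Lemma 9 and Markov's inequality, the second fails with probability at most

$$
C\eta(\sqrt n+nF+1)/R\le C/k.
$$

For the third, use $\psi(y)=\sqrt{R^2+y^2}$. This function is convex and $1$-Lipschitz, with $\psi''\ge c/R$ on $[-2R,2R]$. Lemma 9 gives

$$
E\psi(Y_{i+1})-E\psi(Y_i)\ge\frac{c\eta^2}RP(|Y_i|\le R)-C\eta F-E\|e_i\|_1.
$$

The first $t$ steps meet at most $2t\vartheta$ blocks. Also

$$
E\psi(Y_{t+1})-\psi(0)\le E|Y_{t+1}|\le C\eta(\sqrt t+tF+t\vartheta).
$$

Summing the previous inequality therefore yields

$$
\frac1t\sum_{i\le t}P(|Y_i|\le R)\le\frac{CR}\eta\big(t^{-1/2}+F+\vartheta\big)\le\frac Ck.
$$

Now add the two coordinates in Lemma 9. Use (15) on good steps and the lower bound $-\mu_u$ on bad steps. Since $\vartheta\le F/k$,

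$$
Ew(z_{t+1})\ge\eta Ft\Big(\frac{p^+-p^-}2-2c_1\mu_u-\frac Ck\Big)\ge c\eta Ft\qquad(t\ge t_0),
$$

once $k$ is large enough. Fix such a $k$.

For $t<t_0$, Lemma 9 gives $Ew(z_{t+1})\ge-C\eta/\sqrt\vartheta$. Thus $Ew(\bar x_T)\ge cNF-C\eta/\sqrt\vartheta$. When $\vartheta T$ is large, $NF$ dominates both $\eta/\sqrt\vartheta$ and $R$. Consequently,

$$
Ef(\bar x_T)\ge c_1F\big(Ew(\bar x_T)-R/2\big)\ge cN\vartheta.
$$

Lemma 8 gives an admissible instance in dimension three.

### A.3.4 The range term

For bounded $K$, use the bound $c/N$. If $\eta^2T>K^{-\alpha}$, then the noise term is at least $\eta K>K^{1-\alpha}/N$. We may therefore assume that

$$
K\text{ is large},\qquad \eta^2T\le K^{-\alpha}.\tag{16}
$$

In particular, $\eta$ is small and $\nu=\nu_0$.

**Parameters.** Choose $\chi>0$ with $(1+\chi)(1+\alpha)<1+a$. Next choose $G_0$ small, $\rho>1$ close to $\sqrt\kappa$ with $\rho^2<p^+/p^-$, and $a_0<\alpha$ close to $\alpha$. We do so in such a way that $\alpha'=2\rho/(1+\rho^2)$ satisfies

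$$
(1+\chi)(1+\alpha')<1+a,\qquad (1+\chi)(1-\alpha')>1-a_0.\tag{17}
$$

For $h>0$, put

$$
Q=e^{(\rho+1)h},\qquad \theta=\frac{\rho+1}{\rho-1}h,\qquad n_0=\frac Q{Q-1},
$$

$$
\Gamma=(Q-1)\Big[\frac1{e^{\rho h}-1}-\frac{p^-}{p^+}\Big(n_0+\frac1\theta\Big)\Big].
$$

As $h\to0$, we have $\Gamma\to1+1/\rho-\rho p^-/p^+>1$. Fix $h$ such that $\Gamma=1+3\gamma$ with $\gamma>0$.

Let $s_j=Q^{-j/2}$ and $\zeta_j=\iota e^{\rho hj}$. The first coordinate of $x_1$ is $s_1\zeta_2/(e^{\rho h}-1)$, and the others are zero. Choose $\iota$ so that $\|x_1\|=D$.

Let $d$ be the least integer with $e^{(\rho h+\theta)d}\ge K^{1+\chi}$. Then $d=O(\log K)$, and

$$
s_d\zeta_d\asymp K^{(1+\chi)(1-\alpha')/2},\qquad s_de^{-\theta d}\asymp K^{-(1+\chi)(1+\alpha')/2}.\tag{18}
$$

**The objective.** For a point with coordinates $x_j$, write $u_j=s_jx_j$, $\lambda=\max\{0,u_1,\dots,u_d\}$ and $S=\sum_ju_j$. For a small constant $\delta_0>0$, define

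$$
\Psi(x)=\frac{\delta_0}M\max_{0\le r\le d}e^{-\theta r}\big[(r+1/\theta)\lambda-S\big].
$$

This function is convex and $(C\delta_0/M)$-Lipschitz, and $\Psi(0)=0$. Taking $r=d$ shows that $\Psi\ge\delta_0e^{-\theta d}\lambda/(M\theta)\ge0$.

Let $f(x)=\min_y\{\Psi(y)+\|x-y\|^2/(2M)\}$ be its Moreau envelope, and let $\hat x$ be the minimizing point. Then $f$ is convex, $(1/M)$-smooth and minimized at zero. Moreover, $\nabla f(x)=(x-\hat x)/M\in\partial\Psi(\hat x)$. It follows that

$$
\|x-\hat x\|\le C\delta_0,\qquad f(x_1)\le\frac CM,\qquad f(x)\ge\frac{\delta_0}{M\theta}\,s_de^{-\theta d}(x_d-C\delta_0).\tag{19}
$$

If $\lambda(\hat x_t)>0$, the unique maximizer in $\Psi(\hat x_t)$ is $r_t=\max\{S/\lambda,0\}$. Therefore

$$
\partial_jf(x_t)=B_ts_j\big[(r_t+1/\theta)\pi_{t,j}-1\big],\qquad B_t=\frac{\delta_0}Me^{-\theta r_t},\tag{20}
$$

where $\pi_t$ is a probability vector supported on the maximizers of $u_j(\hat x_t)$. If $\lambda(\hat x_t)=0$, set $B_t=0$.

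**The oracle.** Let $Z_1=0$ and $Z_{t+1}=Z_t+\eta p^+B_t$. Coordinate $1$ is always slow. Coordinate $j\ge2$ is slow at step $t$ exactly when $Z_t\ge\zeta_j$. Let $k_t$ be the number of slow coordinates.

Define $X_t=x_1-\eta\sum_{i<t}\bar p_i\nabla f(x_i)$. Each label changes at most once. By Lemma 9, each coordinate of $x_t-X_t$, $z_t-X_t$ and $\hat x_t-X_t$ equals $\sum_{i<t}\xi_{i,j}$ up to an error of at most

$$
C\big(\eta+\delta_0+\delta_0\eta/(M\nu)\big)\le C(\eta+\delta_0).
$$

Fix a small $\varepsilon>0$, and then choose $\delta_0$ sufficiently small. Let $\mathcal G$ be the event that all three differences are at most $\varepsilon j$ in absolute value in coordinate $j$, for all $j$ and all $t\le T$. Kolmogorov's maximal inequality and (16) give

$$
P(\mathcal G^c)\le\sum_j\frac{C\eta^2T}{\varepsilon^2j^2}\le\frac14 .
$$

**Claim.** On $\mathcal G$, whenever $t\le T$ and $Z_t<\zeta_d$, we have $\lambda(\hat x_t)>0$, the vector $\pi_t$ is supported on slow coordinates, and $r_t\le k_t+n_0$.

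We use induction on $t$. Suppose the claim holds at all earlier steps, and write $k=k_t$. By (20), a coordinate that has been fast at all earlier steps satisfies $X_{t,j}/s_j=Z_t$. In particular, this ratio is at least $\zeta_j$ when coordinate $j\ge2$ becomes slow.

At an earlier step $i$, the sum of these ratios over the slow coordinates changes by

$$
-\eta p^-B_i(r_i+1/\theta-k_i)\ge-\frac{p^-}{p^+}(n_0+1/\theta)(Z_{i+1}-Z_i).
$$

The initial ratio of the first coordinate, added to $\zeta_2+\dots+\zeta_k$, equals $\zeta_{k+1}/(e^{\rho h}-1)$. Since $Z_t<\zeta_{k+1}$, we obtain

$$
\sum_{j\le k}\frac{X_{t,j}}{s_j}\ge\frac{\Gamma\zeta_{k+1}}{Q-1}.
$$

Put $l=\zeta_{k+1}Q^{-(k+1)}$. The ratio $l/s_k$ grows geometrically in $k$, so $ks_k\le Cl$. Now evaluate $\lambda,S,u_j$ at $\hat x_t$. We have

$$
\sum_{j\le k}\frac{\hat x_{t,j}}{s_j}=\sum_{j\le k}u_jQ^j\le\frac{\lambda Q^{k+1}}{Q-1}.
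$$

For $\varepsilon$ small enough, independently of $k$, this yields

$$
\lambda\ge\Gamma l-C\varepsilon ks_k\ge(1+2\gamma)l.
$$

For $j>k$, we have $u_j\le Q^{-(j-k-1)}l+\varepsilon js_j$. Also $\sum_{j>k}\varepsilon js_j\le C\varepsilon ks_k\le\gamma l$. Thus every fast coordinate has $u_j\le(1+\gamma)l<\lambda$, and

$$
S\le k\lambda+(n_0+\gamma)l\le(k+n_0)\lambda.
$$

This proves the claim.

**The last coordinate usually stays fast.** Let $\tau$ be the first time that $Z_t\ge\zeta_d$, capped at $T$. Since each label changes at most once, $V\le Cd$. Apply Lemma 7 with $L'=1/M$ and exponent $a_0$. By (16),

$$
E\|z_\tau\|^2\le C\big(K^{1-a_0}+d\eta^2TK\big)\le CdK^{1-a_0}.
$$

On $\mathcal G\cap\{Z_T\ge\zeta_d\}$, the claim gives $z_{\tau,d}\ge s_d\zeta_d-\varepsilon d\ge s_d\zeta_d/2$. By (17), (18) and Markov's inequality, this event has probability at most $1/4$ for large $K$.

**Conclusion.** With probability at least $1/2$, both $\mathcal G$ and $Z_T<\zeta_d$ hold. On this event $B_t\ge\delta_0e^{-\theta d}/M$ for all $t\le T$. Hence

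$$
(\bar x_T)_d\ge cKs_de^{-\theta d}-\varepsilon d.
$$

By (17) and (18), the first term grows as a positive power of $K$. It therefore dominates $\varepsilon d+C\delta_0$. Since $f\ge0$, (19) gives

$$
Ef(\bar x_T)\ge\frac{cK}M\,(s_de^{-\theta d})^2\ge\frac{cK^{-a}}M=\frac{cK^{1-a}}N.
$$

Lemma 8 completes the proof of Theorem 2. ∎

## A.4 Proof of Theorem 5

Constants may now depend on $d$ and $L$. Let $g_t^*=\nabla f(0;\xi_t)$, and let $v_t^*$ be the second moment computed from these gradients by (1). The deterministic sequence $\bar q_t=\varphi(\sqrt{Ev_t^*})$ is coordinatewise nondecreasing and bounded. Define

$$
e_0=0,\qquad e_t=\beta_2e_{t-1}+\nu_0\|g_t-g_t^*\|^2,\qquad \zeta_t=\big\|\sqrt{v_t^*}-\sqrt{Ev_t^*}\big\|^2.
$$

Minkowski's inequality gives $\|q_t-\bar q_t\|^2\le C(e_t+\zeta_t)$. Independence gives $\operatorname{Var}(v_{t,j}^*)\le\nu_0G^2Ev_{t,j}^*$, so $E\zeta_t\le C\nu_0$.

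Every convex $L$-smooth function $\psi$ satisfies

$$
\|\nabla\psi(x)-\nabla\psi(0)\|^2\le2L\big(\psi(x)-\psi(0)-\langle\nabla\psi(0),x\rangle\big).
$$

Averaging this over the losses yields

$$
E_t\|g_t-g_t^*\|^2\le2L\Delta(x_t)\le2L\Delta(z_t)+C\eta.
$$

By (3), Lemma 1 and $\nu\le\eta=T^{-1/2}$, we have $\sum_{t\le T}\eta E\|r_t\|\le C$. Write $h_t=\nabla f(z_t)$. Smoothness gives

$$
E_t\Delta(z_{t+1})\le\Delta(z_t)-\eta\mu_l\|h_t\|^2+C\eta\|r_t\|+C\eta^2.
$$

Therefore $\sum_{t\le T}\eta E\|h_t\|^2\le C$.

Now set

$$
U_t=1+\|z_t\|_{\bar q_{t-1}}^2+\frac{\eta}{2L\nu_0}e_{t-1}.
$$

Convexity and Young's inequality give

$$
-2\langle\bar q_{t-1}p_{t-1}h_t,z_t\rangle\le-2\Delta(z_t)+\frac{e_{t-1}+\zeta_{t-1}}{2L}+C\|h_t\|^2\|z_t\|^2.
$$

The last term of $U_t$ has conditional expected increment at most $\eta\Delta(z_t)-\eta e_{t-1}/(2L)+C\eta^2$. Thus the terms in $e_{t-1}$ cancel. Using (3), concavity of the logarithm and $\|z_t\|^2\le CU_t$, we obtain

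$$
E_t\log U_{t+1}\le\log U_t-\frac{\eta\Delta(z_t)}{U_t}+\varepsilon_t,
$$

where

$$
\varepsilon_t=C\big(\eta\|h_t\|^2+\eta\zeta_{t-1}+\eta\|r_t\|+\eta^2+\|\bar q_t-\bar q_{t-1}\|_1\big).
$$

These errors are nonnegative and predictable, and $E\sum_{t\le T}\varepsilon_t\le C$.

Since $\log U_t\ge0$, optional stopping gives $P(\max_{t\le T}\log U_t>\lambda)\le C/\lambda$. Summation gives $E\sum_{t\le T}\eta\Delta(z_t)/U_t\le C$. Hence, with probability at least $1-\pi$,

$$
\sum_{t\le T}\eta\Delta(z_t)\le(C/\pi)e^{C/\pi}.
$$

Divide by $\eta T=\sqrt T$, use $\Delta(x_t)\le\Delta(z_t)+C\eta$ and convexity, and enlarge $C$. ∎
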